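# Dimension-Free Duality Gaps for the Matrix Two Trust Region Subproblem

Claude

*Autonomous unpublished manuscript*

**AMS Subject Classifications:** 90C20 90C22 46B07 47L35

**Key words:** Lagrangian relaxations, trust region subproblems, semidefinite programming, Grothendieck inequality, triangular matrices.

## Abstract

The Lagrangian dual for minimizing $\operatorname{tr}AXBX^T$, with $A,B$ symmetric, over the matrix trust region $XX^T\preceq I$ is exact once the redundant constraint $X^TX\preceq I$ is included. In the presence of further constraints, the general guarantee known for this dual is a factor $O(\log n)$, where $n$ is the order of $X$.

We remove the dependence on $n$ for problems with a second, concentric trust region $\|AXB\|\le1$. The matrices $A,B$ are arbitrary, and the norm is spectral or Frobenius. For every concave quadratic objective vanishing at the origin, the dual bound is within an absolute constant factor of the optimal value. Without concavity, the same holds relative to the largest absolute value of the objective. Neither restriction can be dropped: the factor can be of order $\log n$ for three trust regions, and also for one trust region and an indefinite sum of two Kronecker products.

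Our proof rounds the semidefinite relaxation with triangular multipliers. It also establishes Grothendieck's inequality for upper triangular matrices, a noncommutative form of Bourgain's theorem on the disc algebra.

## 1 Introduction

The Lagrangian dual of a quadratically constrained quadratic program (QQP) depends on how the constraints are written. Anstreicher and Wolkowicz [2] used this fact to close the duality gap for the orthogonal relaxation of the homogeneous quadratic assignment problem (QAP). Anstreicher, Chen, Wolkowicz and Yuan [1] did the same for the matrix trust region

$$XX^T\preceq I. \tag{1}$$

They showed that the dual is exact for the objective $\operatorname{tr}AXBX^T$, with $A,B$ symmetric, if the equivalent constraint $X^TX\preceq I$ is given its own multiplier.

One would like to know how much of this survives when the objective is more general and other constraints are present. For vector variables, the first obstacle is the two trust region subproblem, which can have a duality gap. Its matrix form adds to (1) the constraint

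$$\|AXB\|\le1. \tag{2}$$

With the spectral norm, (2) is a trust region of type (1) in other row and column scalings. With the Frobenius norm, it is a convex quadratic constraint of QAP type. Since exactness is not available, we ask whether the ratio of the dual bound to the optimal value stays bounded as the dimension grows.

In this paper we show that it does for concave objectives, with no assumption on $A$ and $B$. For indefinite objectives we obtain the corresponding bound in terms of the largest absolute value of the objective. We also show that a third trust region destroys the result.

### 1.1 Background

#### 1.1.1 QQPs over Matrix Trust Regions

For the single constraint (1), the dual of [1] is the semidefinite program (SDP) associated with the noncommutative Grothendieck inequality of Pisier [14] and Haagerup [6]. That inequality gives a constant factor for concave and for bilinear objectives. Naor, Regev and Vidick [11] turned it into a rounding algorithm. An approximation scheme is impossible unless P = NP [4]. Over the orthogonal matrices, even the QAP objective becomes NP-hard when a linear term is added [19].

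These constant factor results do not allow additional constraints. Their proofs cut off the large singular values of a random matrix, and this operation does not respect (2). Nemirovski [12] studied the relaxation for homogeneous objectives with additional linear and quadratic constraints, and conjectured a logarithmic factor. So [18] proved the conjecture. For (1) and (2) this gives $O(\log n)$, which is the best previous bound known to us.

#### 1.1.2 Triangular Matrices

When $A$ and $B$ are diagonal and strongly graded, (2) approaches the requirement that $X$ be upper triangular. Our question therefore contains one from Banach space theory. Bourgain [3] proved Grothendieck's inequality for the disc algebra, and showed that its dual has cotype 2; see also [9]. The upper triangular matrices are the standard noncommutative counterpart of the disc algebra. Whether Bourgain's theorem holds for them is recorded as an open problem in [16, 17]. We know of no published solution.

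Several of our tools come from this literature. Repeated truncation of a random series is used by Haagerup and Musat [7]. Truncation by scalar analytic multipliers is the method of [3, 9]. Duality combined with triangular factorization is used by Pisier [15]. The new step is Lemma 6. It constructs a triangular *contraction* that cuts off a random series and is close to the identity on all vectors that depend affinely on the random signs.

### 1.2 Outline

Section 2 reviews the case of one trust region. Section 3 proves the rounding theorems. Section 4 contains the main result, Theorem 9, followed by a method for finding good feasible points and the consequences for triangular matrices. Section 5 gives the logarithmic lower bounds.

### 1.3 Notation

Matrices are real unless stated otherwise, and $\mathcal M_n$ is the space of $n\times n$ matrices. We write $\|X\|$ for the spectral norm, $\|X\|_p$ for the Schatten $p$-norm, and $\|X\|_F=\|X\|_2$. A *contraction* has $\|X\|\le1$. The Euclidean norm of a vector is $|x|$, the vector of ones is $e$, and the $j$th unit vector is $e_j$.

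The upper triangular matrices form the subspace $\mathcal U_n$, and $\Delta(Z)$ is the upper triangular part of $Z$, including the diagonal. The projection onto the first $s$ coordinates is $P_s$. Thus $HP_s=P_sHP_s$ for $H\in\mathcal U_n$.

For a finite family of matrices put

$$\|(X_j)\|_{rc}:=\max\Big\{\Big\|\sum_jX_jX_j^T\Big\|,\ \Big\|\sum_jX_j^TX_j\Big\|\Big\}^{1/2}.$$

This is the larger of the spectral norms of the block row and the block column formed from the $X_j$. We use that description for complex families.

The symbols $\epsilon_1,\dots,\epsilon_N$ denote independent uniform random signs. A random matrix is a function of these signs, and $\mathbb E$ is expectation. The constants $c_i,K,K_1,\kappa$ are absolute.

## 2 One Trust Region

Throughout, the objective is

$$f(X)=q(X)+\operatorname{tr}CX^T,\qquad q(X)=\operatorname{vec}(X)^TQ\operatorname{vec}(X),$$

with $Q$ symmetric. We write $\mu^*$ for the optimal value of the problem under discussion and $\mu^D$ for its dual bound. The Lagrangian dual for the constraints $XX^T\preceq I$, $X^TX\preceq I$ has the same value as

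$$\begin{array}{lll}\text{SDP}\qquad\mu^D=&\min&\operatorname{tr}QY+\operatorname{tr}CX^T\\&\text{s.t.}&Y\succeq\operatorname{vec}(X)\operatorname{vec}(X)^T,\quad Y\in\mathcal Y.\end{array}$$

Here $\mathcal Y$ consists of the matrices

$$Y=\sum_{j=1}^N\operatorname{vec}(X_j)\operatorname{vec}(X_j)^T\quad\text{with}\quad\|(X_j)\|_{rc}\le1. \tag{3}$$

The last condition is a pair of linear matrix inequalities in $Y$, written $\operatorname{bdiag}(Y)\preceq I$ and $\operatorname{odiag}(Y)\preceq I$ in [1]. Both are needed. If the second is omitted, the family $X_j=e_je_1^T$ gives the value $-n$ for $f(X)=-|Xe_1|^2$, whereas $\mu^*=-1$.

For orthonormal bases $(u_a)$ and $(v_b)$, condition (3) implies that

$$w_{ab}:=\sum_j(u_a^TX_jv_b)^2\quad\text{satisfies}\quad\sum_aw_{ab}\le1,\quad\sum_bw_{ab}\le1. \tag{4}$$

**Theorem 1** [1] *Let $f(X)=\operatorname{tr}AXBX^T$, where $A,B$ are symmetric with eigenvalues $\sigma_a,\lambda_b$. Then $\mu^D=\mu^*$ on the trust region (1). The common value is the minimum of $\sum\sigma_a\lambda_bw_{ab}$ over all $w\ge0$ with row and column sums at most one.* ■

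A linear term costs at most a factor of two.

**Proposition 2** *Let $f(X)=\operatorname{tr}(AXBX^T+CX^T)$ with $A,B$ symmetric. Then $\mu^*\ge\mu^D\ge2\mu^*$ on the trust region (1).*

**Proof.** Split $Q=B\otimes A$ into positive and negative parts, $Q=Q_+-Q_-$, and let $(X,Y)$ be feasible in SDP. Then $X$ satisfies (1), so

$$\operatorname{tr}Q_+Y+\operatorname{tr}CX^T\ge f(X)\ge\mu^*.$$

Use the eigenvectors of $A$ and $B$ in (4), and replace $w_{ab}$ by zero whenever $\sigma_a\lambda_b\ge0$. Theorem 1 gives $-\operatorname{tr}Q_-Y\ge\min q$. Finally $\min q\ge\mu^*$, because $q(X)$ is the average of $f(X)$ and $f(-X)$. ■

## 3 Rounding by Triangular Multipliers

We use three standard facts about Schatten norms.

**(F1)** (Macaev's theorem [5].) For complex square matrices of any order, $\|\Delta(Z)\|_4\le c_1\|Z\|_4$.

**(F2)** (Stein interpolation for Schatten norms; see [17].) Let $\mathcal T_\zeta$ be a bounded analytic family of linear maps on complex matrices, for $0\le\operatorname{Re}\zeta\le1$. Suppose that its norm is at most $a$ for $\|\cdot\|_4$ when $\operatorname{Re}\zeta=0$, and at most $b$ for $\|\cdot\|_2$ when $\operatorname{Re}\zeta=1$. Then $\mathcal T_{1/2}$ has norm at most $\sqrt{ab}$ for $\|\cdot\|_{8/3}$.

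**(F3)** (Noncommutative Khintchine inequality [10].)

$$\mathbb E\Big\|\sum_j\epsilon_jZ_j\Big\|_8^2\le c_2\max\Big\{\Big\|\sum_jZ_jZ_j^T\Big\|_4,\ \Big\|\sum_jZ_j^TZ_j\Big\|_4\Big\}.$$

We also use the elementary bound

$$\mathbb E\Big|\sum_j\epsilon_jx_j\Big|^4\le3\Big(\sum_j|x_j|^2\Big)^2. \tag{5}$$

The first lemma is an instance of Junge's noncommutative Doob inequality [8]. We give a direct proof. Put $R_s=I-P_{s-1}$.

**Lemma 3** *For every nonzero $D\succeq0$ there is $M\succ0$ such that $\|M\|_F\le3\|D\|_F$ and $R_sDR_s\preceq M$ for $s=1,\dots,n$.*

**Proof.** Write $D=U+U^T$ with $U\in\mathcal U_n$. Then $\|U\|_F\le\|D\|_F/\sqrt2$ and $R_sU=R_sUR_s$. The singular value decomposition gives $U=U_1U_2$, where $D':=U_1U_1^T$ and $M':=U_2^TU_2$ both have Frobenius norm $\|U\|_F$. Hence

$$R_sDR_s=R_sU_1U_2+U_2^TU_1^TR_s\preceq M'+R_sD'R_s.$$

Repeat the construction with $D'$, and continue. The sum of the resulting matrices $M'$ dominates every $R_sDR_s$. Its Frobenius norm is at most $\sum_{k\ge1}2^{-k/2}\|D\|_F<3\|D\|_F$. Add a small multiple of $I$. ■

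For an $\ell\times n$ matrix $W$ and $G\in\mathcal M_n$, define

$$\psi(W,G):=\max\{\|\Delta(UW)G^T\|_F:\ U\text{ is an }n\times\ell\text{ contraction}\}.$$

**Lemma 4** *Let $G=\sum_j\epsilon_jX_j$ with $\|(X_j)\|_{rc}\le1$, and let $W=W_0+\sum_j\epsilon_jW_j$. Then*

$$\mathbb E\,\psi(W,G)^2\le c_3^2\,\mathbb E\|W\|_F^2.$$

**Proof.** First assume that $W$ is constant and nonzero. Put $D=(W^TW)^{1/2}$, and take $M$ from Lemma 3. Consider

$$\mathcal T_\zeta(Z)=\Delta(ZD^{\zeta/2})M^{-\zeta/2},$$

where powers of $D$ are zero on its kernel. For $\operatorname{Re}\zeta=0$, this map has norm at most $c_1$ for $\|\cdot\|_4$, by (F1).

If $z_s^T$ is row $s$ of $Z$, then row $s$ of $\mathcal T_1(Z)$ is $z_s^TD^{1/2}R_sM^{-1/2}$. Lemma 3 gives $\|D^{1/2}R_sM^{-1/2}\|\le1$. Imaginary powers are contractions, so $\mathcal T_\zeta$ has norm at most one for $\|\cdot\|_2$ whenever $\operatorname{Re}\zeta=1$.

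Each $UW$ in the definition of $\psi$ equals $U'D$ for a contraction $U'$, and

$$\Delta(U'D)G^T=\mathcal T_{1/2}(U'D^{3/4})\,M^{1/4}G^T.$$

By (F2) and Hölder's inequality,

$$\psi(W,G)\le\sqrt{c_1}\,\|D\|_F^{3/4}\,\|GM^{1/4}\|_8. \tag{6}$$

We apply (F3) to $Z_j=X_jM^{1/4}$. Clearly $\sum Z_j^TZ_j\preceq M^{1/2}$. The eigenvalues of $\sum Z_jZ_j^T=\sum X_jM^{1/2}X_j^T$ are obtained from those of $M^{1/2}$ by applying a matrix $w$ of the form (4). Such a matrix is a contraction of $\ell_4$. Therefore

$$\mathbb E\|GM^{1/4}\|_8^2\le c_2\|M^{1/2}\|_4\le c_2\sqrt3\,\|D\|_F^{1/2}.$$

Together with (6), this proves

$$\mathbb E\,\psi(W,G)^2\le c_4^2\|W\|_F^2\qquad\text{for constant }W. \tag{7}$$

Now let $W$ be general, with $\mathbb E\|W\|_F^2=\sum_{j\ge0}\|W_j\|_F^2=1$. Let $\beta(W,G)$ be the linear map $U\mapsto\Delta(UW)G^T$. It is bilinear in $(W,G)$, and $\psi(W,G)$ is its operator norm. We have

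$$\beta(W,G)=\beta(W_0,G)+\sum_{j\ge1}\beta(W_j,X_j)+4\,\mathbb E_J\,\beta\Big(\sum_{i\in J}\epsilon_iW_i,\ \sum_{j\notin J}\epsilon_jX_j\Big),$$

where $J$ is a uniformly random subset of $\{1,\dots,N\}$. We bound the root mean square norm of each term.

The first is at most $c_4$, by (7). The second is at most one, since

$$\Big\|\sum_j\Delta(UW_j)X_j^T\Big\|_F\le\Big(\sum_j\|\Delta(UW_j)\|_F^2\Big)^{1/2}\,\|(X_1,\dots,X_N)\|\le1.$$

In the third term, the two arguments of $\beta$ are independent for fixed $J$. Conditioning on the first argument and using (7) gives the bound $4c_4$. Thus $c_3=5c_4+1$ suffices. ■

The next lemma is deterministic. It shows that $\psi$ controls the cost of cutting off $G$ by a triangular contraction.

**Lemma 5** *Let $t>0$, $0<\eta\le1$, and $\tau=\|W\|_F^2$. Put*

$$\varphi:=\max\{\operatorname{tr}WHW^T:\ H\in\mathcal U_n,\ \ H^T(I+t^{-2}G^TG)H\preceq I\}. \tag{8}$$

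*Then*

$$\tau-\varphi\le\frac{\eta\tau}2+\sqrt{\frac{2\tau}\eta}\;\frac{\psi(W,G)}t.$$

**Proof.** Feasible matrices in (8) are contractions, so $0\le\varphi\le\tau$. Let $\Gamma=(I+t^{-2}G^TG)^{1/2}$. The constraint in (8) is $\|\Gamma H\|\le1$. By the Hahn–Banach theorem, the objective extends from $\mathcal U_n$ to $\mathcal M_n$ with the same norm. That is, there is a matrix $\Lambda$ such that

$$\Lambda-W^TW\text{ is strictly lower triangular},\qquad\|\Gamma^{-1}\Lambda\|_1=\varphi.$$

Factor $\Lambda=\Gamma\Lambda_1\Lambda_2$ with $\|\Lambda_1\|_F^2=\|\Lambda_2\|_F^2=\varphi$. For $\delta>0$, let $L$ be the lower triangular Cholesky factor in

$$LL^T=\Gamma\Lambda_1\Lambda_1^T\Gamma+\eta W^TW+\delta I.$$

Then $L^{-1}\Gamma\Lambda_1$ and $U:=\sqrt\eta\,L^{-1}W^T$ are contractions. Since $\Gamma\succeq I$, we also have

$$\|\Gamma^{-1}L\|_F^2\le\varphi+\eta\tau+n\delta.$$

The matrix $L^{-1}(\Lambda-W^TW)$ is strictly lower triangular, so

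$$Z:=\Delta(L^{-1}\Lambda)=\Delta(L^{-1}W^TW)=\eta^{-1/2}\Delta(UW).$$

The first expression gives $\|Z\|_F\le\sqrt\varphi$. The last, together with $(\Gamma-I)^2\preceq t^{-2}G^TG$, gives

$$\|Z(\Gamma-I)\|_F\le\frac{\psi(W,G)}{t\sqrt\eta}.$$

The product of $L$ and a strictly lower triangular matrix has trace zero. Consequently

$$\tau=\operatorname{tr}L(L^{-1}W^TW)=\operatorname{tr}LZ=\operatorname{tr}(Z\Gamma)(\Gamma^{-1}L).$$

Apply the Cauchy–Schwarz inequality and let $\delta\to0$ to obtain

$$\tau\le\Big(\sqrt\varphi+\frac{\psi(W,G)}{t\sqrt\eta}\Big)\sqrt{\varphi+\eta\tau}.$$

The result follows from $\sqrt{\varphi(\varphi+\eta\tau)}\le\varphi+\eta\tau/2$ and $\varphi+\eta\tau\le2\tau$. ■

Call a random vector *affine* if it has the form $\xi=\xi_0+\sum_j\epsilon_j\xi_j$.

**Lemma 6** *Let $G=\sum_j\epsilon_jX_j$ with $\|(X_j)\|_{rc}\le1$, and let $t=512c_3$. There is a random contraction $H\in\mathcal U_n$ such that $\|GH\|\le t$ and, for every affine $\xi$,*

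$$\mathbb E|(I-H)\xi|^2\le\tfrac1{16}\mathbb E|\xi|^2,\qquad\mathbb E|(I-H)^T\xi|^2\le\tfrac1{16}\mathbb E|\xi|^2. \tag{9}$$

**Proof.** Let $\mathcal H$ be the compact convex set of random matrices that are feasible in (8) for every choice of signs. Its members are contractions with $\|GH\|\le t$. For a contraction, both $|(I-H)\xi|^2$ and $|(I-H)^T\xi|^2$ are at most $2\xi^T(I-H)\xi$. It therefore suffices to find $H\in\mathcal H$ with

$$\mathbb E\,\xi^T(I-H)\xi\le\tfrac1{32}\mathbb E|\xi|^2\qquad\text{for all affine }\xi. \tag{10}$$

The affine vectors form a finite-dimensional Euclidean space. A positive semidefinite operator of trace one on this space is a sum $\sum_a\xi^{(a)}\otimes\xi^{(a)}$. Let $W$ have the vectors $\xi^{(a)}$ as its rows, so that $\mathbb E\|W\|_F^2=1$. The pairing of this operator with the quadratic form on the left of (10) is $\mathbb E\operatorname{tr}W(I-H)W^T$.

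Given $W$, choose $H$ optimal in (8) for each choice of signs. Lemmas 4 and 5, with $\eta=1/32$, give

$$\mathbb E\operatorname{tr}W(I-H)W^T\le\frac1{64}+\frac{8c_3}t=\frac1{32}.$$

The pairing is affine in $H$ and in the operator. By the minimax theorem, a single $H\in\mathcal H$ achieves this bound for all such operators. This is (10). ■

**Theorem 7** *Let $X_1,\dots,X_N\in\mathcal M_n$ with $\|(X_j)\|_{rc}\le1$. There is a random matrix $F$ such that*

$$\|F\|\le K,\qquad\mathbb E\,\epsilon_jF=X_j\quad(j=1,\dots,N),$$

*and*

$$\big(\mathbb E\|AFB\|_F^4\big)^{1/4}\le2\Big(\sum_j\|AX_jB\|_F^2\Big)^{1/2} \tag{11}$$

*for every $A$ and every $B=\operatorname{Diag}(b)$ with $b_1\ge\dots\ge b_n\ge0$.*

**Proof.** Take $G,H,t$ from Lemma 6, and define the residuals

$$X_j':=X_j-\mathbb E\,\epsilon_jGH=\mathbb E\,\epsilon_jG(I-H).$$

Note that $P_s(I-H)^T=P_s(I-H)^TP_s$. For a fixed vector $y$, Bessel's inequality and (9), with $\xi=P_sG^Ty$, give

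$$\sum_j|P_sX_j'^Ty|^2\le\mathbb E|(I-H)^TP_sG^Ty|^2\le\frac1{16}\sum_j|P_sX_j^Ty|^2. \tag{12}$$

Taking $s=n$ shows that $\sum X_j'X_j'^T\preceq I/16$.

To bound the other sum, let $x$ be a unit vector, and let $y=\sum_j\epsilon_jy_j$ with $\sum_j|y_j|^2=1$. Expanding in products of signs,

$$\mathbb E|G^Ty|^2\le\Big|\sum_jX_j^Ty_j\Big|^2+2\sum_{i,j}|X_i^Ty_j|^2\le3.$$

Hence, by (9),

$$\sum_jy_j^TX_j'x=\mathbb E\,(G^Ty)^T(I-H)x\le\sqrt3/4.$$

It follows that $\|(X_j')\|_{rc}\le1/2$.

Now let $A,B$ be as in (11). Then $B^2$ is a nonnegative combination of the $P_s$, so (12) implies

$$\sum_j\|AX_j'B\|_F^2\le\frac1{16}\sum_j\|AX_jB\|_F^2. \tag{13}$$

Since $H$ is an upper triangular contraction, $HP_sH^T\preceq P_s$. Therefore

$$\|AGHB\|_F\le\|AGB\|_F. \tag{14}$$

Repeat the construction on the residuals, rescaling when Lemma 6 is applied. We obtain $G^{(k)},H^{(k)}$, $k=0,1,\dots$, with $\|G^{(k)}H^{(k)}\|\le2^{-k}t$. Put

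$$F=\sum_{k\ge0}G^{(k)}H^{(k)}.$$

Then $\|F\|\le K:=2t$. The residuals tend to zero, so $\mathbb E\,\epsilon_jF=X_j$ by telescoping. By (5), (13), (14) and Minkowski's inequality, (11) holds with the constant $3^{1/4}\sum_k4^{-k}<2$. ■

Taking $A=I-P_s$ and $B=P_s$ in (11) shows that $F$ is block upper triangular whenever all the $X_j$ are, for a given block partition. This conclusion also holds for complex $X_j$, with $\|F\|\le2K$. Indeed the real and imaginary parts of the family each have $rc$-norm at most one, and can be rounded separately.

We next transfer the result to a second spectral norm.

**Theorem 8** *Let $A,B\in\mathcal M_n$, $\|(X_j)\|_{rc}\le1$ and $\|(AX_jB)\|_{rc}\le1$. There is a random matrix $F$ with*

$$\|F\|\le2K,\qquad\|AFB\|\le2K,\qquad\mathbb E\,\epsilon_jF=X_j.$$

**Proof.** We first prove a statement about analytic functions. Suppose that $\Phi_j(w)$ are analytic $n\times n$ matrix functions on the open unit disc, with $\|(\Phi_j(w))\|_{rc}\le1$ everywhere. We claim that there is a random analytic function $\Psi$ with

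$$\|\Psi(w)\|\le2K,\qquad\mathbb E\,\epsilon_j\Psi(w)=\Phi_j(w). \tag{15}$$

Let $T_j$ be the block upper triangular Toeplitz matrix formed from the first $m$ Taylor coefficients of $\Phi_j$. Up to permutations, the block row and block column of the $T_j$ are compressions of the operators of multiplication by the block row and block column of the $\Phi_j$. Thus $\|(T_j)\|_{rc}\le1$.

By the preceding remark, there is a block upper triangular random matrix $(F_{ab})_{a,b=1}^m$ of norm at most $2K$ whose $\epsilon_j$-coefficient is $T_j$. Put

$$\Psi_m(w)=\frac1m\sum_{a\le b}w^{b-a}F_{ab}.$$

For $|w|=1$, this is the compression of $(F_{ab})$ by the isometry $m^{-1/2}(I,wI,\dots,w^{m-1}I)^T$. So $\|\Psi_m\|\le2K$ on the circle, and hence on the disc. Moreover $\mathbb E\,\epsilon_j\Psi_m$ is a Fejér mean of $\Phi_j$. There are finitely many choices of signs, so Montel's theorem gives a subsequential limit satisfying (15).

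By conformal mapping, the claim also holds on the strip $0<\operatorname{Re}z<1$.

To prove the theorem we may assume $A,B\succeq0$, by polar decomposition. We may then assume $A,B\succ0$, by perturbation, rescaling and compactness. Put $\Phi_j(z)=A^zX_jB^z$. These functions are bounded on the closed strip, and their $rc$-norm is at most one on both boundary lines. By the three lines theorem, it is at most one inside. Take $\Psi$ from (15), and form

$$\Psi^{(r)}(z)=\frac1{2r}\int_{-r}^rA^{-iy}\Psi(z+iy)B^{-iy}\,dy.$$

Each $\Psi^{(r)}$ satisfies (15). So does a subsequential limit $\Psi^{(\infty)}$ as $r\to\infty$, and in addition

$$\Psi^{(\infty)}(z+iy)=A^{iy}\Psi^{(\infty)}(z)B^{iy}.$$

The analytic function $A^{-z}\Psi^{(\infty)}(z)B^{-z}$ is therefore a constant $F_0$. We have $\mathbb E\,\epsilon_jF_0=X_j$, and $\|A^zF_0B^z\|\le2K$ on the strip. Let $z\to0$ and $z\to1$, and take $F=\operatorname{Re}F_0$. ■

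## 4 Two Trust Regions

Consider the problem

$$\begin{array}{lll}\text{TTR}\qquad\mu^*=&\min&f(X)\\&\text{s.t.}&XX^T\preceq I,\ \text{ and one of (a), (b), (c),}\end{array}$$

where $A,B\in\mathcal M_n$ are arbitrary and the three alternatives are

$$\text{(a) }\|AXB\|\le1,\qquad\text{(b) }\|AXB\|_F\le1,\qquad\text{(c) }X\in\mathcal U_n.$$

Following [1], we write each spectral constraint in both of its quadratic forms. With $Z=AXB$, the dual in case (a) is

$$\begin{aligned}\text{DTTR}\qquad\mu^D=\sup_{S,T,S',T'\succeq0}\ \inf_X\ \ &f(X)+\operatorname{tr}S(XX^T-I)+\operatorname{tr}T(X^TX-I)\\&+\operatorname{tr}S'(ZZ^T-I)+\operatorname{tr}T'(Z^TZ-I).\end{aligned}$$

In case (b), the last two terms are replaced by $\lambda(\|Z\|_F^2-1)$ with $\lambda\ge0$. In case (c), they are omitted and $X$ ranges over $\mathcal U_n$.

As a semidefinite program DTTR is strictly feasible, as one sees by taking $S$ large. Its value therefore equals that of its semidefinite dual. This is the program SDP of Section 2, with the following condition added to the definition (3) of $\mathcal Y$:

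$$\text{(a) }\|(AX_jB)\|_{rc}\le1,\qquad\text{(b) }\sum_j\|AX_jB\|_F^2\le1,\qquad\text{(c) all }X_j\in\mathcal U_n.$$

Let $\mathcal F$ be the feasible set of TTR. The set $\mathcal Y$ is compact and convex, and $0\preceq Y'\preceq Y\in\mathcal Y$ implies $Y'\in\mathcal Y$. Also $\operatorname{vec}(X)\operatorname{vec}(X)^T\in\mathcal Y$ if and only if $X\in\mathcal F$. In particular, $X\in\mathcal F$ whenever $(X,Y)$ is feasible in SDP.

Let $g$ be the norm on the span of $\mathcal F$ whose unit ball is $\mathcal F$. For every decomposition (3) of $Y\in\mathcal Y$, there is a random matrix $F$ in this span with

$$\mathbb E\,\epsilon_jF=X_j,\qquad\big(\mathbb E\,g(F)^4\big)^{1/4}\le K_1:=2K+2. \tag{16}$$

In case (a) this is Theorem 8. In cases (b) and (c) it follows from Theorem 7. For (b), first use the singular value decomposition of $B$ and an orthogonal change of variable to make $B$ diagonal and ordered.

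**Theorem 9** *There is an absolute constant $\kappa$ such that, in each of the cases (a), (b), (c), and for all $n,A,B,Q,C$,*

$$\mu^*\ge\mu^D\ge-\kappa\max_{X\in\mathcal F}|f(X)|.$$

*If $f$ is concave, then $\mu^*\ge\mu^D\ge\kappa\mu^*$.*

**Proof.** Let $\omega=\max_{\mathcal F}|f|$. Since $\mathcal F=-\mathcal F$, both $|q(X)|$ and $|\operatorname{tr}CX^T|$ are at most $\omega$ on $\mathcal F$. Let $Y$ attain

$$\sigma:=\max_{Y\in\mathcal Y}|\operatorname{tr}QY|.$$

Then $\mu^D\ge-\sigma-\omega$, so it remains to bound $\sigma$.

Take $F$ from (16) and expand it as $F=\sum_J\epsilon_JF_J$, where $\epsilon_J=\prod_{j\in J}\epsilon_j$. Thus $F_{\{j\}}=X_j$. We damp the higher order terms by the usual noise operator. For $0<\rho<1$, put

$$\tilde F=\sum_{|J|\text{ odd}}\rho^{|J|}\epsilon_JF_J.$$

This is the conditional expectation of $(F(\epsilon')-F(-\epsilon'))/2$ given $\epsilon$, where $\epsilon'$ is obtained by multiplying the $\epsilon_j$ by independent signs of mean $\rho$. Hence $\mathbb E\,g(\tilde F)^2\le K_1^2$, and so

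$$|\mathbb E\,q(\tilde F)|\le K_1^2\omega.$$

By orthogonality, $\mathbb E\,q(\tilde F)=\rho^2\operatorname{tr}QY+\operatorname{tr}QY'$, where

$$0\preceq Y':=\sum_{|J|\ge3,\ |J|\text{ odd}}\rho^{2|J|}\operatorname{vec}(F_J)\operatorname{vec}(F_J)^T\preceq\rho^6\,\mathbb E\operatorname{vec}(F)\operatorname{vec}(F)^T.$$

The last expectation belongs to $K_1^2\mathcal Y$, by (16) and convexity. Therefore

$$\rho^2\sigma\le K_1^2\omega+\rho^6K_1^2\sigma.$$

Choose $\rho^4=1/(2K_1^2)$. Then $\sigma\le2\sqrt2K_1^3\omega$, which proves the first assertion with $\kappa=3K_1^3+1$.

If $f$ is concave, then $f(X)+f(-X)\le0$, and so $\omega=-\mu^*$. ■

The constant given by this proof is large, and we have not tried to reduce it.

### 4.1 Feasible Points and Optimality Certificates

The matrix $F$ is needed only for the analysis. For concave $f$, a good feasible point is obtained by solving two semidefinite programs.

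1. Find an optimal pair $(\bar X,Y)$ for SDP, and decompose $Y$ as in (3).
2. Draw $G=\sum_j\epsilon_jX_j$, and let $\hat X$ minimize the linear function $\operatorname{vec}(G)^TQ\operatorname{vec}(X)$ over $\mathcal F$.
3. Return the best of $\bar X$, $\hat X$ and $-\hat X$.

**Theorem 10** *If $f$ is concave, the returned point $X$ is feasible and satisfies $\mathbb Ef(X)\le\mu^D/\kappa\le\mu^*/\kappa$.*

**Proof.** Let $p=-q$, with associated bilinear form $p(\cdot,\cdot)$, and put $v=\sum_jp(X_j)=-\operatorname{tr}QY$. By (16), the choice of $\hat X$, Hölder's inequality and (5),

$$v=\mathbb E\,p(G,F)\le\mathbb E\big[g(F)\,p(G,\hat X)\big]\le K_1\,3^{1/4}\sqrt v\,\big(\mathbb E\,p(\hat X)\big)^{1/2}.$$

Thus the better of $\pm\hat X$ has expected value at most $-v/(\kappa-1)$. Also $f(\bar X)\le\operatorname{tr}C\bar X^T=\mu^D+v$. Average these two bounds with weights $(\kappa-1)/\kappa$ and $1/\kappa$. ■

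Theorem 9 can also be read as an approximate form of the strengthened second order condition in [1]. In cases (a) and (b), SDP has interior solutions, so the dual value is attained. Hence, if $|q|\le1$ on $\mathcal F$, there are multipliers of total trace at most $\kappa$ that make the Hessian of the Lagrangian positive semidefinite on all of $\mathcal M_n$.

### 4.2 Grothendieck's Inequality for Triangular Matrices

**Corollary 11** *Equip the real or complex upper triangular matrices $\mathcal U_n$ with the spectral norm. For every bilinear form $\phi$ on $\mathcal U_n\times\mathcal U_n$ and all $X_j,X_j'\in\mathcal U_n$,*

$$\Big|\sum_j\phi(X_j,X_j')\Big|\le8\kappa\,\|\phi\|\,\|(X_j)\|_{rc}\,\|(X_j')\|_{rc}.$$

*Moreover, the dual space has cotype 2 uniformly in $n$: for all linear functionals $\phi_j$ on $\mathcal U_n$,*

$$\Big(\sum_j\|\phi_j\|^2\Big)^{1/2}\le2K\,\mathbb E\Big\|\sum_j\epsilon_j\phi_j\Big\|.$$

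**Proof.** Normalize both families to have $rc$-norm one. In the real case, apply Theorem 9(c) on $\mathcal U_{2n}$ to $q(X)=\pm\phi(X_{11},X_{22})$, where $X_{11},X_{22}$ are the diagonal blocks. The family $\operatorname{Diag}(X_j,X_j')$ is feasible in SDP, which gives the first inequality with constant $\kappa$. In the complex case, split both families and the values of $\phi$ into real and imaginary parts.

For the second inequality, choose contractions $Z_j\in\mathcal U_n$ with $\phi_j(Z_j)=\|\phi_j\|$. If $\sum a_j^2=1$, then $\|(a_jZ_j)\|_{rc}\le1$. By the remark after Theorem 7, there is a random $F\in\mathcal U_n$ with $\|F\|\le2K$ and

$$\sum_ja_j\|\phi_j\|=\mathbb E\Big(\sum_j\epsilon_j\phi_j\Big)(F).$$

Maximize over $a$. ■

## 5 Logarithmic Duality Gaps

We now show that Theorem 9 does not extend to three trust regions, and that Theorem 1 has no constant factor extension to two Kronecker products. Both results follow from a device that lets two Kronecker terms do the work of four.

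**Lemma 12** *Let $A_i,A_i',B_i,B_i'$ be symmetric $m\times m$ matrices with $A_i,B_i\succeq0$, and let*

$$r(Z)=\sum_{i=1}^2\big(\operatorname{tr}A_i'ZB_iZ^T+\operatorname{tr}A_iZB_i'Z^T\big).$$

*For every $\eta>0$ there is a form $\hat r(X)=\sum_{i=1}^2\operatorname{tr}\hat A_iX\hat B_iX^T$ on $\mathcal M_{2m}$, with symmetric factors, such that*

$$\hat r(\operatorname{Diag}(Z,Z))\le r(Z)+\eta,\qquad\hat r(X)\ge r(X_{11})-\eta$$

*for all contractions $Z,X$. If $A_i',B_i'\succeq0$, then $\hat A_i,\hat B_i\succeq0$.*

**Proof.** After a small perturbation, we may assume $A_i,B_i\succ0$. For small $\theta>0$, put $Z^{(1)}=X$ and

$$Z^{(2)}=\begin{pmatrix}I&0\\-\theta I&I\end{pmatrix}X\begin{pmatrix}I&0\\\theta I&I\end{pmatrix}.$$

Define

$$\hat r(X)=\sum_{i=1}^2\operatorname{tr}\begin{pmatrix}A_i'&0\\0&\theta^{-5}A_i\end{pmatrix}Z^{(i)}\begin{pmatrix}B_i&0\\0&\theta^5B_i'\end{pmatrix}Z^{(i)T}.$$

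This has the required form, and $\hat r(\operatorname{Diag}(Z,Z))=r(Z)$. Uniformly over contractions $X$,

$$\hat r(X)=\sum_{i=1}^2\Big(\operatorname{tr}A_i'X_{11}B_iX_{11}^T+\operatorname{tr}A_iX_{22}B_i'X_{22}^T+\theta^{-5}\operatorname{tr}A_iZ_{21}^{(i)}B_iZ_{21}^{(i)T}\Big)+O(\theta).$$

If $\|Z_{21}^{(i)}\|_F>\theta^2$ for some $i$, the corresponding third term is at least a positive constant times $1/\theta$, and the lower bound holds for small $\theta$. Otherwise, the identity

$$Z_{21}^{(2)}=X_{21}+\theta(X_{22}-X_{11})-\theta^2X_{12}$$

gives $X_{22}=X_{11}+O(\theta)$, and then $\hat r(X)\ge r(X_{11})-O(\theta)$. ■

In the next theorem, $\mu^D$ is again the Lagrangian bound with both forms of every spectral constraint.

**Theorem 13** *Let $k\ge2$ and $n=2\cdot5^k$. Each of the following classes contains an instance with $\mu^*\ge-2$ and $\mu^D\le-(k-1)$.*

*(i) Minimize a concave quadratic form subject to $XX^T\preceq I$, $\|A_1XB_1\|\le1$ and $\|A_2XB_2\|\le1$. Either of the last two norms may be replaced by the Frobenius norm.*

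*(ii) Minimize $\operatorname{tr}A_1XB_1X^T+\operatorname{tr}A_2XB_2X^T$ subject to $XX^T\preceq I$, with symmetric $A_i,B_i$.*

**Proof.** We start from a polyhedral approximation of the Euclidean ball, as in [13]. Let $m=5^k$, and let the rows of the $m\times k$ matrix $V$ be unit vectors forming a $1/2$-net of the sphere. Then $\|Vy\|_\infty\ge\frac78|y|$. Let $V^+$ be the pseudoinverse, and put

$$L=I-VV^+,\qquad p(Z)=|V^+Ze|^2.$$

A diagonal contraction with $LZe=0$ has the form $\operatorname{Diag}(Vy)$ with $\|Vy\|_\infty\le1$. Therefore

$$p(Z)\le\tfrac{64}{49}<\tfrac32\qquad\text{for all diagonal contractions with }LZe=0. \tag{17}$$

On the other hand, the matrices $Z_j=\operatorname{Diag}(Ve_j)$, $j=1,\dots,k$, satisfy $\sum Z_j^2=I$, $LZ_je=0$ and $p(Z_j)=1$. Put $X_j=\operatorname{Diag}(Z_j,Z_j)$, so that $\|(X_j)\|_{rc}=1$.

(i) For $\nu>1$, let

$$r(Z)=\sum_{a,b}\nu^{2(a-b)-1}Z_{ab}^2+\sum_{a,b}\nu^{2(b-a)-1}Z_{ab}^2+\nu|LZe|^2.$$

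This is a sum of three Kronecker terms with positive semidefinite factors. Every off-diagonal entry has weight at least $\nu$, while $\sum_jr(Z_j)=2m/\nu$. By (17) and compactness, we can choose $\nu\ge4m$ so that every contraction with $r(Z)\le2n+1$ has $p(Z)\le2$.

Apply Lemma 12 with $\eta=1/(2k)$. Taking square roots of the factors, write

$$\hat r(X)=\|A_1XB_1\|_F^2+\|A_2XB_2\|_F^2,$$

and let $f(X)=-p(X_{11})$. For either choice of norms, a feasible $X$ has $\hat r(X)\le2n$, and hence $f(X)\ge-2$. Since $\sum_j\hat r(X_j)\le1$, the family $(X_j)$ is feasible in the semidefinite relaxation. Its value is $-k$.

(ii) Let $D=\operatorname{Diag}(1,\dots,m)$ and

$$r(Z)=-p(Z)+\nu|LZe|^2+\nu\|DZ-ZD\|_F^2.$$

This has the form required by Lemma 12, with

$$\begin{aligned}(A_1',B_1)&=(\nu L-V^{+T}V^+,\ ee^T),&(A_2',B_2)&=(\nu D^2,\ I),\\(A_1,B_1')&=(D,\ -2\nu D),&(A_2,B_2')&=(I,\ \nu D^2).\end{aligned}$$

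By (17) and compactness, $r\ge-3/2$ on all contractions when $\nu$ is large. Also $\sum_jr(Z_j)=-k$. Take $f=\hat r$ with $\eta=1/k$. Then $\mu^*\ge-2$ and $\mu^D\le\sum_j\hat r(X_j)\le-k+1$. ■

Thus the $O(\log n)$ bound of [12, 18] has the correct order for both classes. Part (ii) also shows that concavity cannot be dropped from the second assertion of Theorem 9.
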